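\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A short proof that product measurements learn quantum graph states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the task of identifying the $d$-regular graph behind an $n$-qubit
graph state when each qubit is measured on its own. The main theorem of Ouyang
and Tomamichel says that their algorithm for this task errs with probability at
most $\epsilon$ after $4ed\log(n/\epsilon)+4ed^2\log(ne/d)$ rounds, provided
that $d\ge2$ and $n\ge2d^2$. We give a short, self-contained proof for the
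unmodified algorithm, in which one exact cancellation replaces the analytic
estimates. The proof lowers the constant $4e$ to $8$ and works for all
$n>d\ge2$. With a different decoder, the same ingredients handle depolarizing
noise.
\end{abstract}

\section{Introduction}

How many copies of a quantum state are needed to learn it depends on what is
promised about the state. A general pure state of $n$ qubits takes exponentially
many~\cite{haah}. A stabilizer state takes $O(n)$~\cite{montanaro}, and a graph
state~\cite{hein} of degree $d$ takes $O(d\log n)$~\cite{ms}. The last two
bounds rely on joint measurements of pairs of copies.

Product measurements, which address one qubit at a time, ask much less of an
experiment. They identify an arbitrary graph state from $O(n^2)$
copies~\cite{abdy}, and have also been used to learn stabilizer
codes~\cite{lto}. For $d$-regular graphs, Ouyang and Tomamichel~\cite{ot}
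proposed the algorithm LearnGraphState. In each of $m$ rounds it measures $X$ on
a random set of exactly $w=\lceil(n-d)/d\rceil$ qubits and $Z$ on the others,
and discards the neighbor sets that fail a parity check. Their main
theorem~\cite[Theorem 3]{ot} guarantees success with probability at least
$1-\epsilon$ when $d\ge2$, $n\ge2d^2$ and
\begin{align}
m\ge 4ed\log(n/\epsilon)+4ed^2\log(ne/d). \label{eq:old}
\end{align}
All logarithms here are natural. Most of their proof is spent estimating the
probability that a round performs a given check.

Recently De Francesco~\cite{df} showed that nonadaptive single-qubit Pauli
measurements need $\Omega(d^2\log n)$ copies when $d^3\log n\le n$. That paper
also has the simplest proof we know of a matching upper
bound~\cite[Proposition 7]{df}. It avoids the estimates of~\cite{ot} by
changing the algorithm, so that each qubit picks its basis independently. It
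therefore does not cover LearnGraphState, whose basis choices are dependent.

In this paper, we show that the estimates can be avoided without changing the
algorithm. A check involves $d+1$ qubits, and we reveal their bases one by one.
We reveal the qubit that needs $X$ at the moment when exactly $dw$ qubits remain
hidden. It then receives $X$ with probability exactly $1/d$, and each of the
other $d$ qubits receives $X$ with smaller probability. It follows that, for all
$n>d\ge2$, it is enough to take
\begin{align}
m\ge 8d\log(n/\epsilon)+8d^2\log(ne/d). \label{eq:new}
\end{align}
Since $8<4e$, this contains the theorem of~\cite{ot}.

The algorithm, and the plan of taking a union bound over wrong neighbor sets,
are due to~\cite{ot} and are also used in~\cite{df}. The one quantum fact that
we need is the well-known orthogonality of the graph-state basis (see, e.g.,
\cite{hein}), which we rederive. Our contribution is the order of revealing in
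Lemma~\ref{lem:test}. The lower bound of~\cite{ot} is a separate result, which
we do not treat.

\section{Preliminaries}

Let $g$ be a simple $d$-regular graph on $V=\{1,\dots,n\}$, with edge set $E(g)$
and neighbor sets $N_g(v)$. Its graph state is
\begin{align}
\ket g=2^{-n/2}\sum_{x\in\{0,1\}^n}(-1)^{\sum_{\{i,j\}\in E(g)}x_ix_j}\ket x .
\label{eq:state}
\end{align}
We write $X_j$ and $Z_j$ for the Pauli operators on qubit $j$, and
$Z_\alpha=\prod_{j\in\alpha}Z_j$ for $\alpha\subseteq V$. A measured eigenvalue
$(-1)^b$ is recorded as the bit $b$.

Flipping $x_v$ changes the exponent in \eqref{eq:state} by
$\sum_{j\in N_g(v)}x_j$ modulo 2, so $X_v\ket g=Z_{N_g(v)}\ket g$. Hence, if
$\beta$ is the symmetric difference of $\alpha$ and $N_g(v)$,
\begin{align}
\bra gZ_\alpha X_v\ket g
&=\bra gZ_\beta\ket g
=2^{-n}\sum_x(-1)^{\sum_{j\in\beta}x_j}\notag\\
&=\begin{cases}1&\text{if }\alpha=N_g(v),\\
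0&\text{otherwise.}\end{cases}
\label{eq:mean}
\end{align}

For a bit string $\mathbf s$, we let $\Maj(\mathbf s)$ be its more frequent bit,
with ties settled by a fresh fair coin.

\section{Learning without noise}

\subsection{Algorithm}

A \emph{candidate} is a pair $(v,\alpha)$ with $v\in V$,
$\alpha\subseteq V\setminus\{v\}$ and $|\alpha|=d$. It is \emph{true} if
$\alpha=N_g(v)$, and \emph{false} otherwise. A set $W\subseteq V$ \emph{tests}
the candidate if $v\in W$ and $\alpha\cap W=\emptyset$.

Below is the algorithm of~\cite{ot}, with its measuring and decoding subroutines
written as one loop.

\medskip
\noindent\textbf{Function} LearnGraphState$(m,r,w)$\\
\textbf{Input:} Positive integers $m$, $r$ and $w\le n$.\\
\textbf{Output:} Families of sets $\mathcal S_1,\dots,\mathcal S_n$.\\
1. For each $v$, put all $d$-subsets of $V\setminus\{v\}$ in $\mathcal S_v$.\\
2. \textbf{For} $k=1:m$\\
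3. \quad Draw a uniformly random $w$-subset $W$ of $V$.\\
4. \quad On $r$ fresh copies of $\ket g$, measure $X$ on each qubit\\
\phantom{4.} \quad in $W$ and $Z$ on each other qubit. Let $b_{t,j}$ be the\\
\phantom{4.} \quad outcome for qubit $j$ of copy $t$.\\
5. \quad \textbf{For} each candidate $(v,\alpha)$ that $W$ tests\\
6. \qquad Let $s_t=b_{t,v}+\sum_{j\in\alpha}b_{t,j}\bmod2$ for $1\le t\le r$.\\
7. \qquad \textbf{If} $\Maj(s_1,\dots,s_r)=1$, remove $\alpha$ from
$\mathcal S_v$.\\
8. \quad \textbf{EndFor}\\
9. \textbf{EndFor}
\medskip

The algorithm consumes $N=mr$ copies. Its output is correct when
$\mathcal S_v=\{N_g(v)\}$ for every $v$. We say that a round \emph{rejects} a
candidate if it tests the candidate and the majority in line~7 is 1, whether or
not the candidate was removed earlier.

\subsection{Analysis}

Lemma~\ref{lem:parity} describes the result of a test, and
Lemma~\ref{lem:test} says how often a test takes place.

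\begin{lemma}\label{lem:parity}
Condition on any $W$ that tests $(v,\alpha)$. The round rejects $(v,\alpha)$
with probability $0$ if this candidate is true, and with probability $1/2$ if it
is false.
\end{lemma}
\begin{proof}
The sign $(-1)^{s_t}$ is the measured value of $Z_\alpha X_v$ on copy $t$, so
its mean is \eqref{eq:mean}. For a true candidate every $s_t$ is thus 0. For a
false one the $s_t$ are independent fair bits, and their majority is fair by the
symmetry between 0 and 1.
\end{proof}

\begin{lemma}\label{lem:test}
Let $n>d\ge2$ and $w=\lceil(n-d)/d\rceil$. The probability $q$ that a uniformly
random $w$-subset $W$ tests a given candidate $(v,\alpha)$ satisfies
\begin{align}
q\ge\frac1d\Big(1-\frac1d\Big)^d\ge\frac1{4d}.
\end{align}
\end{lemma}
\begin{proof}
Reveal whether the $d+1$ vertices of $\alpha\cup\{v\}$ lie in $W$, one at a
time. The number $i$ of vertices of $V$ still hidden before a step runs through
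$n,n-1,\dots,n-d$. The choice of $w$ gives $n-d\le dw<n$, so we may schedule $v$
for the step with $i=dw$. At each step, the hidden part of $W$ is a uniform
subset of its size among the $i$ hidden vertices. Therefore
\begin{align}
q=\prod_{i=dw+1}^{n}\Big(1-\frac wi\Big)\cdot\frac{w}{dw}\cdot
\prod_{i=n-d}^{dw-1}\Big(1-\frac{w-1}{i}\Big),
\label{eq:product}
\end{align}
where an empty product is 1. The middle factor is $1/d$. Each of the other $d$
factors exceeds $1-1/d$, because $i>dw$ on the left and $i\ge n-d>d(w-1)$ on the
right. Finally, $(1-1/d)^{d/2}\ge1/2$ by Bernoulli's inequality, as $d/2\ge1$.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $n>d\ge2$, $0<\epsilon<1$, $r\ge1$ and $w=\lceil(n-d)/d\rceil$, and let
\begin{align*}
m\ge 8d\log(n/\epsilon)+8d^2\log(ne/d).
\end{align*}
For every $d$-regular graph $g$ on $V$, the output of LearnGraphState$(m,r,w)$
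on $mr$ copies of $\ket g$ is correct with probability at least $1-\epsilon$.
\end{theorem}

\begin{remark}
Condition \eqref{eq:old} implies the condition on $m$, so
\cite[Theorem 3]{ot} follows with the same $w$ and for every $r$. Taking $r=1$
gives $N=O(d\log(1/\epsilon)+d^2\log n)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the two lemmas, a true candidate is never rejected, while each round rejects
a given false candidate with probability $q/2\ge1/(8d)$. The rounds are
independent, and there are $n\binom{n-1}{d}\le n(ne/d)^d$ candidates. So the
probability that some false candidate survives is at most
\[
n(ne/d)^d\,e^{-m/(8d)}\le\epsilon. \qedhere
\]
\end{proof}

\section{Learning with noise}

The proof of the main theorem is complete, and this section is a by-product.
Suppose that, before it is measured, each qubit independently suffers an $X$,
$Y$ or $Z$ error, each with probability $p/3$. This multiplies the mean of a
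Pauli operator of weight $d+1$ by
\begin{align}
2\gamma=(1-4p/3)^{d+1}. \label{eq:gamma}
\end{align}
A true candidate can now fail a check, so we rank the candidates instead of
removing them. We keep the measurements of LearnGraphState, with $r=1$. In each
round a candidate scores $Y_{v,\alpha}=(-1)^{s_1}$ if it is tested, and
$Y_{v,\alpha}=0$ if it is not. For each $v$ we output a set $\alpha$ of highest
total score.

\begin{theorem}\label{thm:noise}
Let $n,d,\epsilon,w$ be as in Theorem~\ref{thm:main}, and let $0\le p<3/4$. The
scoring rule recovers $g$ with probability at least $1-\epsilon$ from any number
\begin{align}
N\ge16\gamma^{-2}\big(d\log(n/\epsilon)+d^2\log(ne/d)\big)
\end{align}
of noisy copies.
\end{theorem}
\begin{proof}
Fix a false candidate $(v,\alpha)$, and let $D=Y_{v,\alpha}-Y_{v,N_g(v)}$ in one
round. By \eqref{eq:mean} and \eqref{eq:gamma}, $\E D=-2\gamma q$. Both scores
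have second moment $q$, so $\E D^2\le4q$. As $|\gamma D/4|\le1$, and
$e^x\le1+x+x^2$ for $|x|\le1$, Lemma~\ref{lem:test} gives
\begin{align}
\E\,e^{\gamma D/4}\le1-\frac{\gamma^2q}{2}+\frac{\gamma^2q}{4}
\le e^{-\gamma^2/(16d)}.
\end{align}
By Markov's inequality, the sum of $D$ over $N$ independent rounds is
nonnegative with probability at most $e^{-N\gamma^2/(16d)}$. A union bound over
at most $n(ne/d)^d$ false candidates ends the proof.
\end{proof}

The overhead relative to \eqref{eq:new} is $2\gamma^{-2}$, without the factor
$\log(1/\epsilon)+\log(d\log n)$ that appears in~\cite[Theorem 6]{ot}. That
theorem concerns the majority decoder, about which we make no claim under noise.

\section{Discussions}

The proof in~\cite{ot} bounds a product of $w$ factors by a power, expands
$(1-x)^{1/x}$ with Taylor's theorem, controls the error terms using
$n\ge2d^2$, and sums over the number of times that a candidate is tested. None
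of these steps is needed here.

Our argument also closes a gap. The step from (8) to (9) in~\cite{ot} increases
the base of a power inside a lower bound. For $d=2$ and $n\to\infty$, their (9)
tends to $1/(2e)$, whereas the probability that it should bound from below tends
to $1/8$. Theorem~\ref{thm:main} shows that their conclusion is unaffected.

De Francesco's proof~\cite{df} is about as long as ours, but it concerns
independent basis choices and $r=1$. It uses the structure of the stabilizer
group, for which \eqref{eq:mean} is a substitute, and an estimate of
$\theta(1-\theta)^d$ at $\theta=1/(d+1)$. If one allows a change of algorithm,
that estimate can be dropped as well. Put each vertex in $W$ with probability
$1/(2d)$, pairwise independently. The union bound familiar from the isolation
argument of Valiant and Vazirani~\cite{vv} then gives
\begin{align}
q\ge\frac1{2d}-d\cdot\frac1{4d^2}=\frac1{4d},
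\end{align}
which can replace Lemma~\ref{lem:test}. With either distribution of $W$,
Theorem~\ref{thm:main} extends to graphs of maximum degree at most $d$, the
class treated in~\cite{df}, if all sets with $|\alpha|\le d$ are admitted as
candidates. Indeed, \eqref{eq:mean} does not use regularity, shrinking $\alpha$
only makes a test more likely, and $\sum_{i\le d}\binom{n-1}{i}\le(ne/d)^d$.

Some bound like Lemma~\ref{lem:test} is implicit in any proof of the main
theorem. A single false candidate survives with probability exactly
$(1-q/2)^m$. If Theorem~\ref{thm:main} holds with a constant $C$ in place of
$8$, then letting $\epsilon\to0$ forces $-\log(1-q/2)\ge1/(Cd)$. For $d=2$ and
$n\to\infty$, \eqref{eq:product} gives $q\to1/8$, and so
$C\ge1/(2\log(16/15))>7.7$. Little room thus remains in a constant valid for all
$n$ and $d$. The questions raised in~\cite{df}, of whether adaptivity helps on
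general regular graphs and whether the search through $n^{O(d)}$ candidates can
be avoided, are not settled by our argument.

\end{document}
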